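# Invariance Only Clips Spurious Features: Solving Nonlinear IRM with Unlimited Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant risk minimization (IRM) aims to discard spurious features by requiring a predictor to be calibrated in every training environment. For nonlinear representations, it has been open what IRM returns once it has enough environments, even in the standard Gaussian model. We answer this for balanced binary classification with sign-symmetric features. The most accurate invariant classifier is unique. It is the classifier of empirical risk minimization (ERM) with the spurious log-odds *clipped*, at a positive level that depends only on the causal features. If the causal classifier has error $\varepsilon$, the worst-case error of IRM is at most $(1+8\varepsilon)/9$, and this is sharp for $\varepsilon<1/4$. In the Gaussian model, the worst-case error is $\varepsilon^{6-4\sqrt2+o(1)}$. The same exponent governs the square and logistic objectives when the spurious features are strong. When they are fixed and $\varepsilon\to0$, the training risks of IRM and ERM have ratio tending to one.

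## 1 INTRODUCTION

Predictors trained on pooled data often rely on features whose association with the label changes at test time. Invariant risk minimization (Arjovsky et al., 2019) is an influential remedy. It minimizes the training risk over representations on top of which one predictor is optimal in every training environment.

For linear representations, sufficiently many environments eliminate the spurious features. Arjovsky et al. (2019, Section 4.2) asked whether the same holds for nonlinear ones. The standard test case is the Gaussian model of Rosenfeld et al. (2021), who solved the linear problem and constructed an approximate nonlinear solution that fails far from the training data. To our knowledge, the solution of the nonlinear problem itself has remained unknown. It was therefore unclear whether IRM fails in this model only for lack of environments.

In this paper, we give IRM enough environments to impose every constraint available in the model, and we solve the resulting problem. We show the following, where $\varepsilon$ is the error of the causal classifier.

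- Invariance restricts a classifier through inequalities between Bhattacharyya coefficients. A matching construction attains them.
- The most accurate invariant classifier has a closed form at every noise level: **IRM is ERM with a clipped spurious score**.
- Its worst-case error is at most $(1+8\varepsilon)/9$, which is sharp for $\varepsilon<1/4$. Thus IRM can misclassify a ninth of a test population on which the causal classifier is almost perfect.
- In the Gaussian model, its worst-case error is $\varepsilon^{6-4\sqrt2+o(1)}$, or roughly $\varepsilon^{0.343}$.
- With the square or logistic objective, we determine the optimal training risk at low noise, for both fixed and strong spurious features. In the strong case, no near-optimal solution improves on the exponent $6-4\sqrt2$.

### 1.1 Related Work

**Guarantees for IRM.** Arjovsky et al. (2019) and Rosenfeld et al. (2021) prove recovery for linear representations. Arjovsky (2021) treats parametric nonlinear classes under a general position assumption. Toyota and Fukumizu (2024) prove out-of-distribution optimality when the training environments impose the same constraints as *all* distributions with a given causal mechanism. That family is much larger than the Gaussian model, so their result does not conflict with ours.

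**Failures of IRM.** The nonlinear construction of Rosenfeld et al. (2021) is approximately feasible for finitely many environments and uses regions that they barely cover. Ahuja et al. (2021) show that invariance is insufficient when the causal features are fully informative, which they are not here. Closest to our work, Kamath et al. (2021, Section 4) observe that the loss of an invariant predictor can vary across environments. They give a purpose-built example in which IRM therefore selects a suboptimal invariant predictor. In contrast, we show that this happens throughout the standard model, identify the selected classifier, and compute its error.

**Calibration and Covariance Constraints.** Wald et al. (2021) relate invariance to calibration across environments. Clivio et al. (2026) describe the representations that preserve a treatment effect by a vanishing conditional covariance, and then optimize over its solutions. We use a constraint of this kind in Lemma 3.1. Our measure of overlap is the coefficient of Bhattacharyya (1943), whose monotonicity under garbling is classical (Blackwell, 1953).

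## 2 PRELIMINARIES

Let $Y$ be uniform on $\{\pm1\}$, and let $C$ be a vector of causal features. The law of $(C,Y)$ is the same in all environments. The spurious feature is
$$S=YN,\qquad N\sim\nu\ \text{ independent of }(C,Y),$$
and an *environment* is a law $\nu$ on $\mathcal S$. Here $\mathcal S$ is $\mathbb R^d$ with Lebesgue measure, or $\{\pm1\}$ with counting measure. The Gaussian model has $\nu=\mathcal N(\mu_e,\sigma_e^2I)$, while $\mathcal S=\{\pm1\}$ gives the color mechanism of Colored MNIST. The learner observes an injective function $X$ of $(C,S)$. Since representations are unrestricted, we take $X=(C,S)$.

The *causal score* is
$$U=u(C):=\frac12\log\frac{P(Y=1\mid C)}{P(Y=-1\mid C)}.$$

**Assumption 2.1.** (Symmetric causal score) $U$ has an even, continuous and positive density on $\mathbb R$.

**Assumption 2.2.** (Ancillary noise) Some function of $C$ is uniform on $[0,1]$ and independent of $(U,Y)$.

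**Assumption 2.3.** (Complete environments) The training environments have densities. Any bounded function with mean zero in all of them vanishes almost everywhere. The pooled training environment is a mixture of them and has a positive density $p$.

Assumptions 2.1 and 2.2 hold for Gaussian causal features of dimension at least two. The second can be dropped if representations may use a random seed. We split the ancillary variable into independent uniforms $\xi_0,\xi_1,\xi_2$.

Assumption 2.3 formalizes having enough environments. It holds for Gaussian environments with a common variance whose means are dense in some ball. It also holds for any *two* distinct environments on $\{\pm1\}$ (Appendix B.1).

A predictor $f$ with values in $[0,1]$ is *calibrated* in $\nu$ if $P_\nu(Y=1\mid f(X))=f(X)$. It is *invariant* if it is calibrated in every training environment. These are exactly the feasible predictors of IRM for the square and logistic losses. Indeed, if $f=P_\nu(Y=1\mid\phi(X))$ for a representation $\phi$ and all training $\nu$, then $f$ is invariant by the tower property. Conversely, one can take $\phi=f$.

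IRM minimizes the pooled population risk over invariant predictors, and ERM minimizes it over all predictors. We keep this constraint throughout and consider three objectives: the square loss, the logistic loss, and the *error* of the classifier $h_f:=\operatorname{sign}(f-\frac12)$, where $\operatorname{sign}(0)=-1$.

Define the *spurious score* and the *error curve* by
$$\lambda(s):=\frac12\log\frac{p(s)}{p(-s)},\qquad D(t):=P(U>t\mid Y=-1).$$
The causal classifier $\operatorname{sign}(U)$ has error $\varepsilon:=D(0)$ in every environment. The ERM classifier is $\operatorname{sign}(U+\lambda(S))$. By symmetry, for any odd function $a$,
$$P_\nu\big(\operatorname{sign}(U+a(S))\ne Y\big)=\mathbb E_\nu\big[D(a(N))\big].\tag{1}$$

## 3 INVARIANT PREDICTORS AND CLASS OVERLAP

### 3.1 Invariant Predictors

Invariance decomposes over the pairs $\{s,-s\}$. Write $\delta_s$ for the environment in which $N=s$. All proofs are in Appendix A.

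**Lemma 3.1.** *A predictor $f$ is invariant if and only if, for almost every $s$, it is calibrated in both $\delta_s$ and $\delta_{-s}$. Equivalently, for almost every $s$, when $N=Bs$ for a uniform sign $B$, the predictor is calibrated and*
$$\operatorname{Cov}\big(Y,B\mid f(X)\big)=0.$$

The causal predictor $P(Y=1\mid C)$ satisfies this constraint, but so do many predictors that use $S$. We describe them next.

### 3.2 Class Overlap

For a set $A$ of causal feature values, let $P_\pm(A):=P(C\in A,\,Y=\pm1)$ and
$$Q(A):=\mathbb E\left[\frac{1_A(C)}{2\cosh U}\right],\qquad \overline Q(A):=\sqrt{P_+(A)P_-(A)}.$$
Then $dP_\pm=e^{\pm u}dQ$. The quantity $Q(A)$ is the Bhattacharyya overlap of the two classes within $A$. The quantity $\overline Q(A)$ is their overlap after $A$ is merged into one point. By the Cauchy–Schwarz inequality, $Q(A)\le\overline Q(A)$, strictly unless $U$ is almost surely constant on $A$.

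**Lemma 3.2.** *Let $f$ be calibrated in $\delta_s$ and $\delta_{-s}$. For a Borel set $J\subseteq[0,1]$, let $A=\{c:f(c,s)\in J\}$ and $A'=\{c:f(c,-s)\in J\}$. Then $Q(A)\le\overline Q(A')$.*

For the converse, we use the following construction. A *matching* of sets $A$ and $A'$ consists of a finite measure $\Pi$ on $\mathbb R^2$ and a pair of real functions $(V,V')$ of $C$, defined on $A$ and separately on $A'$. We require, for $y=\pm1$,
$$\begin{aligned}
P\big(C\in A,\ Y=y,\ V\in dv,\ V'\in dv'\big)&=e^{yv}\,\Pi(dv,dv'),\\
P\big(C\in A',\ Y=y,\ V\in dv,\ V'\in dv'\big)&=e^{yv'}\,\Pi(dv,dv').
\end{aligned}\tag{2}$$
The definition is symmetric under exchanging primed and unprimed objects. Any set is matched to itself by $V=V'=U$.

**Lemma 3.3.**

1. *Fix $s\neq0$. Let $(A_j)$ and $(A_j')$ be finite partitions of the causal feature space, with $A_j$ matched to $A_j'$. Define $f(\cdot,s)$ on each $A_j$, and $f(\cdot,-s)$ on each $A'_j$, as $\operatorname{logit}^{-1}(V+V')$. Then $f$ is calibrated in $\delta_s$ and $\delta_{-s}$.*
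2. *Let $A,A'$ be determined by $(U,\xi_0)$. Suppose that $U$ lies in an interval $I$ on $A$ and in an interval $I'$ on $A'$. If $0<Q(A')\le Q(A)\le\overline Q(A')$, then the sets have a matching with $V\in I$, $V'\in I'$ and $\Pi(\mathbb R^2)=Q(A)$.*

Merging causal information creates spare overlap, which lets the decision threshold differ between $s$ and $-s$. Since the merging takes place on one side of the threshold, it costs no accuracy.

## 4 OPTIMIZING OVER INVARIANT PREDICTORS

### 4.1 Nonparametric Case: IRM Clips the Spurious Score

For $t\ge0$, let
$$G(t):=\overline Q(U>t)-Q(U>-t).$$
This function is continuous and strictly decreasing. It is positive at zero and negative for large $t$. Let $\kappa>0$ be its unique root, and write $[x]_\kappa:=\max(-\kappa,\min(x,\kappa))$.

**Theorem 4.1.** *Let*
$$h^\star(c,s):=\operatorname{sign}\big(u(c)+[\lambda(s)]_\kappa\big).$$

1. *There is a predictor $f^\star$, calibrated in every environment, with $h_{f^\star}=h^\star$.*
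2. *An invariant predictor $f$ minimizes the training error among invariant predictors if and only if $h_f=h^\star$ almost everywhere.*
3. *The error of $h^\star$ in any environment lies in $[D(\kappa),D(-\kappa)]$. If $\{|\lambda|\ge\kappa\}$ has positive measure, some environment with a density attains $D(-\kappa)$.*
4. *The optimal training errors satisfy*
$$\max\{\mathrm{Err}_{\rm ERM},D(\kappa)\}\le \mathrm{Err}_{\rm IRM}\le \mathrm{Err}_{\rm ERM}+D(\kappa).$$

The level $\kappa$ does not depend on the environments. Wherever $|\lambda(s)|\le\kappa$, IRM and ERM make the same decisions. In particular, if the spurious score is bounded by $\kappa$, the invariance constraints do not change the classifier at all.

Clipping does provide some protection, since the worst-case error of ERM is one when $\lambda$ is essentially unbounded. The next result quantifies this protection.

**Theorem 4.2.** *For every causal feature law,*
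$$\varepsilon<D(-\kappa)\le\frac{1+8\varepsilon}{9}.$$
*For each $\varepsilon_0\in(0,1/4)$, there is a sequence of causal feature laws with $\varepsilon\to\varepsilon_0$ and $D(-\kappa)\to(1+8\varepsilon_0)/9$.*

Hence the worst-case error of IRM need not vanish with the causal error.

### 4.2 Gaussian Design: The Exact Error Exponent

By the *Gaussian design* we mean $C\mid Y\sim\mathcal N(Y\mu_c,\sigma_c^2I)$ in dimension at least two. Write $m:=\|\mu_c\|/\sigma_c>0$, and let $\Phi$ be the standard normal distribution function, so that $\varepsilon=\Phi(-m)$.

**Theorem 4.3.** *In the Gaussian design, $\kappa=mz$, where $z$ is the unique positive solution of*
$$\Phi(m-z)\,\Phi(-m-z)=e^{-m^2}\Phi(z)^2,$$
*and $D(\pm\kappa)=\Phi(-m\mp z)$. As $m\to\infty$,*
$$\frac{\kappa}{m^2}\to\sqrt2-1,\qquad D(\kappa)=\varepsilon^{2+o(1)},\qquad D(-\kappa)=\varepsilon^{6-4\sqrt2+o(1)}.$$

Stronger causal features thus allow IRM to rely *more* on the spurious ones. The effect is visible at moderate noise. For $m=2$ and $m=3$, the causal errors are about $2.3\%$ and $0.13\%$, while $D(-\kappa)$ is about $5.4\%$ and $1.3\%$. Appendix B.1 shows that Gaussian test environments approach this worst case when the training means are bounded and positively aligned with a common direction.

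### 4.3 Square and Logistic Objectives: The Failure Persists

Let $R(f)$ be the pooled square or logistic risk. Write $R_{\rm IRM}$ and $R_{\rm ERM}$ for its infima over invariant predictors and over all predictors. Write $R_{\rm C}$ for the risk of the causal predictor. The *reversed environment* has density $p(-\,\cdot)$.

**Theorem 4.4.**

1. *Unless $\lambda=0$ almost everywhere, $R_{\rm IRM}<R_{\rm C}$. In the Gaussian design with $p$ fixed,*
$$\lim_{m\to\infty}\frac{R_{\rm IRM}}{R_{\rm C}}=\lim_{m\to\infty}\frac{R_{\rm ERM}}{R_{\rm C}}=\int\sqrt{p(s)p(-s)}\,ds.$$
2. *In the Gaussian design, let $m\to\infty$, and let $p$ vary so that $\mathrm{Err}_{\rm ERM}\le\varepsilon^{2+o(1)}$. Then $R_{\rm IRM}=\varepsilon^{2+o(1)}$. Every predictor with $R(f)\le\varepsilon^{o(1)}R_{\rm IRM}$ has error at least $\varepsilon^{6-4\sqrt2+o(1)}$ in the reversed environment. The predictor $f^\star$ satisfies this risk bound and attains this exponent.*
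3. *For the square loss and each $\varepsilon_0\in(0,1/10)$, there are a causal feature law with $\varepsilon\le2\varepsilon_0$ and two training environments on $\{\pm1\}$ with the following property. Every predictor with $R(f)\le1.1\,R_{\rm IRM}$ has risk at least $1/400$ in the reversed environment.*

For the square loss, $R(f)-R_{\rm ERM}$ is the squared distance from $f$ to the ERM predictor. When $\lambda\not\equiv0$, Item 1 therefore says that at low noise IRM is much closer to ERM than to the causal predictor. The condition in Item 2 holds when the training environments have a common variance and some fixed direction of $S$ has signal-to-noise ratio at least $m$ in all of them.

Items 2 and 3 do not require $f$ to be invariant. They therefore cover minimizers of $R$ plus any nonnegative penalty that vanishes on invariant predictors, including IRMv1 (Arjovsky et al., 2019), at every penalty weight.

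## 5 CONCLUSION

We have shown that unlimited environments do not make nonlinear IRM recover the causal predictor in the standard Gaussian model. The most accurate invariant classifier keeps the spurious score of ERM up to an explicit clipping level. This yields the sharp bound $(1+8\varepsilon)/9$ and the Gaussian exponent $6-4\sqrt2$.

Our results have three limitations. First, the closed form is for classification error. For the square and logistic objectives, we determine low-noise risks but not the minimizer at a fixed noise level. Second, we assume balanced labels and sign-symmetric features, and richer interventions can exclude our predictors. Third, we study population risks over unrestricted representations, which leaves open how closely trained networks approach these solutions.

## References

Ahuja, K., Caballero, E., Zhang, D., Gagnon-Audet, J.-C., Bengio, Y., Mitliagkas, I., and Rish, I. (2021). Invariance principle meets information bottleneck for out-of-distribution generalization. *NeurIPS*.

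Arjovsky, M. (2021). Out of distribution generalization in machine learning. arXiv:2103.02667.

Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. (2019). Invariant risk minimization. arXiv:1907.02893.

Bhattacharyya, A. (1943). On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society*, 35.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C., and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. *AISTATS*.

Kamath, P., Tangella, A., Sutherland, D. J., and Srebro, N. (2021). Does invariant risk minimization capture invariance? *AISTATS*.

Krueger, D., Caballero, E., Jacobsen, J.-H., Zhang, A., Binas, J., Zhang, D., Le Priol, R., and Courville, A. (2021). Out-of-distribution generalization via risk extrapolation (REx). *ICML*.

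Rosenfeld, E., Ravikumar, P., and Risteski, A. (2021). The risks of invariant risk minimization. *ICLR*.

Toyota, S. and Fukumizu, K. (2024). Out-of-distribution optimality of invariant risk minimization. *Transactions on Machine Learning Research*.

Wald, Y., Feder, A., Greenfeld, D., and Shalit, U. (2021). On calibration and out-of-domain generalization. *NeurIPS*.

## A PROOFS

### A.1 Proof of Lemma 3.1

For integers $k\ge0$, define the bounded function
$$F_k(n):=\mathbb E\big[\big(1_{\{Y=1\}}-f(C,Yn)\big)f(C,Yn)^k\big].$$
A finite signed measure on $[0,1]$ is determined by its moments. Hence $f$ is calibrated in $\nu$ if and only if $\int F_k\,d\nu=0$ for all $k$. By Assumption 2.3, $f$ is invariant if and only if every $F_k$ vanishes almost everywhere. This proves the first claim. It also shows that a predictor calibrated in every $\delta_n$ is calibrated in every environment.

When $N=Bs$, calibration in both $\delta_s$ and $\delta_{-s}$ means that $P(Y=1\mid f,B)=f$. This is equivalent to calibration together with $Y\perp B\mid f$. Two binary variables are conditionally independent exactly when their conditional covariance vanishes. ∎

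### A.2 Proof of Lemma 3.2

Let $\alpha_\pm$ and $\gamma$ be the images of $P_\pm$ and $Q$ under $f(\cdot,s)$. Let $\alpha'_\pm$ be the images of $P_\pm$ under $f(\cdot,-s)$. We use the same letters for their densities with respect to a common dominating measure on $[0,1]$.

Calibration in $\delta_s$ and $\delta_{-s}$ gives, almost everywhere,
$$(1-w)\,\alpha_+(w)=w\,\alpha'_-(w),\qquad (1-w)\,\alpha'_+(w)=w\,\alpha_-(w).\tag{3}$$
For $0<w<1$, these equations imply $\alpha_+\alpha_-=\alpha'_+\alpha'_-$. For $w\in\{0,1\}$, they force both products to vanish.

Since $2\le\theta e^u+\theta^{-1}e^{-u}$, we have $2\gamma\le\theta\alpha_++\theta^{-1}\alpha_-$ for every rational $\theta>0$. Minimizing over $\theta$ gives $\gamma\le\sqrt{\alpha_+\alpha_-}$. Therefore
$$Q(A)=\int_J\gamma\le\int_J\sqrt{\alpha_+\alpha_-}=\int_J\sqrt{\alpha'_+\alpha'_-}\le\sqrt{P_+(A')P_-(A')},$$
where the last step is the Cauchy–Schwarz inequality. ∎

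### A.3 Proof of Lemma 3.3

**Item 1.** The value $w=\operatorname{logit}^{-1}(v+v')$ satisfies
$$(1-w)e^{v}=we^{-v'},\qquad(1-w)e^{v'}=we^{-v}.$$
Multiply by any bounded function of $w$, integrate against $\Pi$, and sum over the matchings. By (2), this gives the calibration equations (3).

**Item 2.** Let $\beta:=Q(A)$, and choose $\tau\in[0,1]$ with $(1-\tau)Q(A')+\tau\overline Q(A')=\beta$. Set
$$\bar u:=\tfrac12\log\big(P_+(A')/P_-(A')\big).$$
Then $e^{2\bar u}$ is an average of $e^{2u}$ over $A'$, so $\bar u\in I'$. Also, $P_\pm(A')=e^{\pm\bar u}\,\overline Q(A')$.

On $A$, let $V=U$. On $A'$, use $\xi_1$ to set $V'=\bar u$ with probability $\tau$, and $V'=U$ otherwise. Let $\pi$ and $\pi_0$ be the images under $u$ of $Q$ restricted to $A$ and to $A'$, respectively. Put $\pi':=(1-\tau)\pi_0+\tau\overline Q(A')\delta_{\bar u}$. Then
$$P(C\in A,\,Y=y,\,V\in dv)=e^{yv}\pi(dv),\qquad P(C\in A',\,Y=y,\,V'\in dv')=e^{yv'}\pi'(dv').$$
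Both $\pi$ and $\pi'$ have mass $\beta$. Using $\xi_2$, draw $V'\sim\pi'/\beta$ on $A$ and $V\sim\pi/\beta$ on $A'$. Then (2) holds with $\Pi=\pi\otimes\pi'/\beta$. ∎

### A.4 Proof of Theorem 4.1

**Sketch of the Proof.** We construct $f^\star$ by matching its two positive regions and its two negative regions. We then linearize the constraints of Lemma 3.2 and exhibit a Lagrange multiplier.

**Construction.** If $\lambda(s)=0$, use the causal predictor at $s$ and $-s$. If $\lambda(s)>0$, let $t:=\min(\lambda(s),\kappa)$. Since $G(t)\ge0$,
$$Q(U>t)\le Q(U>-t)\le\overline Q(U>t).$$
Lemma 3.3 matches $\{U>-t\}$ at $s$ to $\{U>t\}$ at $-s$, with $V+V'>0$. By symmetry, it also matches $\{U\le-t\}$ at $s$ to $\{U\le t\}$ at $-s$, with $V+V'\le0$.

The resulting predictor is calibrated in every $\delta_s$, hence in every environment, and its classifier is $h^\star$. It is jointly measurable, because all draws can be made by quantile transforms that depend measurably on $t$. This proves Item 1.

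**Reduction to One Pair.** Let $f$ be invariant. Fix $s$ such that $f$ is calibrated in $\delta_{\pm s}$, and write $\lambda=\lambda(s)$. Define
$$A:=\{c:h_f(c,s)=1\},\qquad A':=\{c:h_f(c,-s)=1\}.$$
The training error is $\frac12\int\sqrt{p(s)p(-s)}\,E_s\,ds$, where
$$E_s:=e^{\lambda}\big[P_+(A^c)+P_-(A')\big]+e^{-\lambda}\big[P_+(A'^c)+P_-(A)\big].$$
As $E_s=E_{-s}$, we may assume $\lambda\ge0$. Let $t:=\min(\lambda,\kappa)$. It suffices to show that $E_s$ is minimized, uniquely up to null sets, by
$$A_\star:=\{U>-t\},\qquad A'_\star:=\{U>t\}.$$

**Linearized Constraints.** Apply Lemma 3.2 with $J=(\frac12,1]$. Apply it again with $s$ replaced by $-s$ and $J=[0,\frac12]$. This gives $Q(A)\le\overline Q(A')$ and $Q(A'^c)\le\overline Q(A^c)$.

Let $\bar u:=\frac12\log\big(P_+(U>\kappa)/P_-(U>\kappa)\big)$. The inequality $\sqrt{xy}\le\frac12(e^{\mp\bar u}x+e^{\pm\bar u}y)$ yields
$$K(A,A'):=Q(A)-\int_{A'}\cosh(u-\bar u)\,dQ+Q(A'^c)-\int_{A^c}\cosh(u+\bar u)\,dQ\le0.$$
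If $t=\kappa$, then $K(A_\star,A_\star')=-2G(\kappa)=0$.

**Lagrange Multiplier.** Set
$$\eta:=\frac{2\sinh(\lambda-t)}{1+\cosh(t-\bar u)}\ge0.$$
Then $E_s\ge E_s+\eta K$. Equality holds at $(A_\star,A'_\star)$, since either $\eta=0$ or $t=\kappa$. Up to a constant that does not depend on the sets,
$$E_s+\eta K=\int_{A'}g(u)\,dQ+\int_{A^c}g(-u)\,dQ,$$
where
$$g(u):=2\sinh(\lambda-u)-\eta\big(1+\cosh(u-\bar u)\big).$$
We have $g(t)=0$, and
$$e^ug(u)=\Big(e^\lambda-\frac\eta2e^{\bar u}\Big)-\eta e^u-\Big(e^{-\lambda}+\frac\eta2e^{-\bar u}\Big)e^{2u}$$
is strictly decreasing. Thus $g$ is positive below $t$ and negative above $t$. The unique minimizer of $E_s+\eta K$ over all pairs of sets, up to null sets, is therefore $(A_\star,A'_\star)$. This proves Item 2.

**Errors.** By (1), the error of $h^\star$ in $\nu$ is $\mathbb E_\nu[D([\lambda(N)]_\kappa)]$. Since $D$ is decreasing, this lies in $[D(\kappa),D(-\kappa)]$. The upper end is attained by any $\nu$ concentrated on $\{\lambda\le-\kappa\}$, which proves Item 3. Item 4 follows from Item 3, the optimality of ERM, and the inequality $D([x]_\kappa)\le D(x)+D(\kappa)$. ∎

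### A.5 Proof of Theorem 4.2

**Upper Bound.** Let $T:=D(-\kappa)=P(U<\kappa\mid Y=1)$. Since $\kappa>0$, we have $T>\varepsilon$. Using symmetry and then $G(\kappa)=0$,
$$T-\varepsilon=2P_+(0<U<\kappa)\le e^\kappa Q(|U|<\kappa)=e^\kappa\big[\overline Q(U>\kappa)-Q(U>\kappa)\big].$$
Let $x:=e^{2\kappa}P_-(U>\kappa)$. We have $P_+(U>\kappa)=(1-T)/2$ and $e^\kappa Q(U>\kappa)\ge x$. Hence
$$T-\varepsilon\le\sqrt{x(1-T)/2}-x\le\frac{1-T}{8},$$
which rearranges to $T\le(1+8\varepsilon)/9$.

**Sharpness.** Define $k>0$ by $e^{2k}=(1-\varepsilon_0)/(3\varepsilon_0)$, and fix $\theta\in(0,1/3)$. Choose a sequence of even, continuous and positive densities for $U$ with two properties:

- $|U|$ converges in law on $[0,\infty]$ to a variable that equals $k$ with probability $(1+2\varepsilon_0)/3$, and $\infty$ otherwise.
- $P(|U|<k)\to\theta(1+2\varepsilon_0)/3$.

Draw $Y$ with $P(Y=y\mid U)=e^{yU}/(2\cosh U)$. Let $C$ consist of $U$ and an independent uniform variable.

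In the limit, $YU$ equals $-k$, $k$ and $\infty$ with probabilities $\varepsilon_0$, $2b$ and $4b$, where $b:=(1-\varepsilon_0)/6$. In particular, $\varepsilon\to\varepsilon_0$. Moreover,
$$Q(U>-k)\to(1+\theta)be^{-k},\qquad P_+(U>k)\to(3-\theta)b,\qquad P_-(U>k)\to(1-\theta)be^{-2k}.$$
Since $(3-\theta)(1-\theta)>(1+\theta)^2$ for $\theta<1/3$, we eventually have $G(k)>0$, so $\kappa>k$. Consequently,
$$D(-\kappa)\ge D(-k)\to\varepsilon_0+\frac{\theta(1-\varepsilon_0)}3,\qquad D(\kappa)\le D(k)\to(1-\theta)\varepsilon_0.\tag{4}$$
As $\theta\uparrow1/3$, the first limit tends to $(1+8\varepsilon_0)/9$. A diagonal sequence and the upper bound complete the proof. ∎

### A.6 Proof of Theorem 4.3

Here $U=\mu_c^\top C/\sigma_c^2$, so $U\mid Y\sim\mathcal N(Ym^2,m^2)$ and $D(t)=\Phi(-m-t/m)$. The image of $Q$ under $u$ has density
$$q(u)=\frac{e^{-m^2/2}}{2m\sqrt{2\pi}}\,e^{-u^2/(2m^2)}.\tag{5}$$
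Therefore
$$2G(mz)=\sqrt{\Phi(m-z)\Phi(-m-z)}-e^{-m^2/2}\Phi(z),$$
which gives the equation for $z$.

Now take $z=xm$ for a fixed $x\in(0,1)$. The logarithms of the two terms are
$$-\frac{(1+x)^2m^2}{4}+O(\log m)\qquad\text{and}\qquad-\frac{m^2}2+O(1).$$
For large $m$, the value $G(xm^2)$ is thus positive if $x<\sqrt2-1$ and negative if $x>\sqrt2-1$. Hence $\kappa/m^2\to\sqrt2-1$.

Finally, $\Phi(-(a+o(1))m)=\varepsilon^{a^2+o(1)}$ for fixed $a>0$. Taking $a=\sqrt2$ and $a=2-\sqrt2$ gives the two exponents. ∎

### A.7 Proof of Theorem 4.4

#### A.7.1 Proof of Item 1

**Preliminary.** Let $H(x,y)$ be the smallest total loss of a constant prediction on positive mass $x$ and negative mass $y$. It is attained by predicting $x/(x+y)$. For the square and logistic losses, respectively,
$$H(x,y)=\frac{xy}{x+y},\qquad H(x,y)=x\log\Big(1+\frac yx\Big)+y\log\Big(1+\frac xy\Big).$$
Both are symmetric, homogeneous of degree one, and at most $y(1+\log(1+x/y))$. Hence $r(u):=H(e^u,e^{-u})$ is integrable. Write $\|r\|$ for its integral.

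Let $q$ be the density of the image of $Q$ under $u$, so that $R_{\rm C}=\int rq$. By (2), a matching contributes $\int H(e^v,e^{-v'})\,d\Pi$ to the risk in $\delta_s$. It contributes $\int H(e^{v'},e^{-v})\,d\Pi$ to the risk in $\delta_{-s}$.

**Construction.** Fix $M>0$, and take $L>M$ so large that $L+M\le2\sinh((L-M)/2)$. Let $q_L:=\min_{|u|\le2L}q(u)>0$. Using $\xi_0$, select a point with probability $1_{\{|U|\le2L\}}\,q_L/q(U)$. On the selected points, the overlap density is the constant $q_L$ on $[-2L,2L]$.

Use the causal predictor on unselected points, and whenever $\lambda(s)=0$. If $\lambda(s)>0$, let $t:=\min(\lambda(s),M)$, and match the selected points in three groups according to $U$.

- *Middle.* Match $[-L-t,L-t]$ at $s$ to $[-L+t,L+t]$ at $-s$. Use $(V,V')=(U,U+2t)$ on the first set and $(U-2t,U)$ on the second. Equation (2) holds because the overlap density is constant. By homogeneity, the contribution to the risk in $\delta_{\pm s}$ is $e^{\mp t}q_L\int_{-L}^Lr$.
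- *Top.* Match $(L-t,2L]$ at $s$ to $(L+t,2L]$ at $-s$. These sets have $Q(A)=q_L(L+t)$, $Q(A')=q_L(L-t)$ and $\overline Q(A')=2q_L\sinh((L-t)/2)$, so Lemma 3.3 applies. Since $V,V'\in[L-M,2L]$, the contribution in either environment is at most $2Lq_L(2+4L)e^{M-L}$.
- *Bottom.* Use the mirror image of the top matching, which obeys the same bound.

This predictor is calibrated in every environment. Let $b_M:=\int p\,e^{-[\lambda]_M}$. Averaging the risks over the pooled environment gives
$$R_{\rm IRM}\le R_{\rm C}-q_L\left[\int_{-2L}^{2L}r-b_M\|r\|-4L(2+4L)e^{M-L}\right].\tag{6}$$

**Limits.** Since $e^{-[\lambda]_M}\le1+e^{-\lambda}$, dominated convergence gives
$$b_M\to b_\infty:=\int\sqrt{p(s)p(-s)}\,ds.$$
Unless $\lambda=0$ almost everywhere, $b_\infty<1$. The bracket in (6) is then positive for large $M$ and sufficiently large $L$, so $R_{\rm IRM}<R_{\rm C}$.

In the Gaussian design, (5) shows that $q(u)/q(0)\uparrow1$ as $m\to\infty$. Thus $R_{\rm C}/q(0)\to\|r\|$ and $q_L/q(0)\to1$. Letting $m$, then $L$, then $M$ tend to infinity in (6) gives $\limsup R_{\rm IRM}/R_{\rm C}\le b_\infty$. On the other hand, monotone convergence gives
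$$\frac{R_{\rm ERM}}{q(0)}=\iint\sqrt{p(s)p(-s)}\;r\big(u+\lambda(s)\big)\frac{q(u)}{q(0)}\,du\,ds\to b_\infty\|r\|.$$
Since $R_{\rm IRM}\ge R_{\rm ERM}$, both ratios converge to $b_\infty$.

#### A.7.2 Proof of Item 2

**Training Risk.** Both losses are at least $1/4$ on a misclassified point. Hence every predictor has training error at most $4R(f)$.

A calibrated predictor has error $\mathbb E[\min(f,1-f)]$. Its square risk $\mathbb E[f(1-f)]$ is at most this error. By Jensen's inequality, its logistic risk is at most the binary entropy of this error.

Theorems 4.1 and 4.3 give $\mathrm{Err}_{\rm IRM}=\varepsilon^{2+o(1)}$. Therefore both $R_{\rm IRM}$ and $R(f^\star)$ equal $\varepsilon^{2+o(1)}$.

**Reversed Error.** Let a classifier $h$ have training error $a$ and reversed error $a'$. Take $Y$, $N\sim p$ and $C_0$ independent, and consider the event $\{h(YC_0,YN)=Y\}$. If $C_0\sim\mathcal N(\mu_c,\sigma_c^2I)$, its probability is $1-a$. If $C_0\sim\mathcal N(-\mu_c,\sigma_c^2I)$, its probability is $a'$, because $(YC_0,YN)$ is then a reversed sample with label $-Y$.

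The two means are $2m$ standard deviations apart, so the Neyman–Pearson lemma gives
$$a'\ge\Phi\big(\Phi^{-1}(1-a)-2m\big).$$
If $R(f)\le\varepsilon^{o(1)}R_{\rm IRM}$, then $a\le\varepsilon^{2+o(1)}$ and $\Phi^{-1}(1-a)\ge(\sqrt2+o(1))m$. Hence $a'\ge\varepsilon^{6-4\sqrt2+o(1)}$. For $f^\star$, we also have $a'\le D(-\kappa)$, which has the same exponent.

#### A.7.3 Proof of Item 3

Use the laws of Appendix A.5 with $\theta=0.3$. Let $M_\pm$ be the law of $X$ in $\delta_{\pm1}$, and let
$$\Gamma:=\{(c,s):|s\,u(c)+k|\le0.01\}.$$
We have $M_+(\Gamma)=P(|YU+k|\le0.01)\to\varepsilon_0$. Together with (4), this lets us choose a law for which
$$\varepsilon\le2\varepsilon_0,\qquad M_+(\Gamma)\ge0.99\,\varepsilon_0,\qquad D(\kappa)\le0.705\,\varepsilon_0.$$
Choose two distinct training environments with $p(-1)\le0.005\,\varepsilon_0$ and $\lambda(1)\ge\kappa$. Then
$$R_{\rm IRM}\le\mathrm{Err}_{\rm IRM}\le D(\kappa)+p(-1)\le0.71\,\varepsilon_0.$$

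Let $Z$ be the probability that $f$ assigns to the label $S$. The square loss is $(1-Z)^2$ in $\delta_1$ and $Z^2$ in $\delta_{-1}$. If $R(f)\le1.1R_{\rm IRM}$, then $\int_\Gamma(1-Z)^2dM_+\le0.79\,\varepsilon_0$. By the triangle inequality,
$$\int_\Gamma Z^2\,dM_+\ge\big(\sqrt{0.99}-\sqrt{0.79}\big)^2\varepsilon_0\ge0.01\,\varepsilon_0.$$
On $\Gamma$, we have $dM_-/dM_+=e^{-2su}\ge e^{2k-0.02}$. The reversed risk is therefore at least
$$p(1)\,e^{2k-0.02}\cdot0.01\,\varepsilon_0=p(1)\,e^{-0.02}\,\frac{1-\varepsilon_0}{300}>\frac1{400}.\qquad∎$$

## B FURTHER DISCUSSION

### B.1 Examples of Environments

For bounded $F$, the map $\mu\mapsto\int F\,d\mathcal N(\mu,\sigma^2I)$ is real analytic. If it vanishes on a dense subset of a ball, it vanishes everywhere. Gaussian convolution is injective on bounded functions, so $F=0$ almost everywhere. On $\{\pm1\}$, two distinct probability vectors span $\mathbb R^2$. This verifies completeness in both examples of Section 2.

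Suppose further that the Gaussian training means are bounded and that $\inf_e v^\top\mu_e>0$ for some vector $v$. Since $\lambda(s)\ge\inf_e\mu_e^\top s/\sigma^2$, we have $\lambda(tv+x)\to\infty$ as $t\to\infty$, for every $x$. By (1), in the test environments $\mathcal N(-tv,\sigma^2I)$, the error of $h^\star$ tends to $D(-\kappa)$ and the error of ERM tends to one.

### B.2 Comparison with Two-Bit Environments

Kamath et al. (2021) show that exact IRM succeeds in their two-bit abstraction of Colored MNIST. There, $|U|$ is constant, so merging points on one side of the threshold creates no overlap. Under Assumptions 2.1 and 2.2, some inputs carry stronger causal evidence than others, and Theorem 4.1 shows that the same color mechanism is then exploited.

### B.3 Comparison with Equal-Risk Constraints

The training data do identify the causal predictor. Suppose that we require equal square risk in all training environments, following Krueger et al. (2021). By Assumption 2.3, the risk in $\delta_s$ is then constant for almost every $s$. In the equal mixture of $\delta_s$ and $\delta_{-s}$, the feature $S$ is independent of $(C,Y)$. The constant is therefore at least $R_{\rm C}$, with equality only for the causal predictor. The failure in Section 4 thus comes from the choice of constraint.
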